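# A doubly logarithmic law for linear complementarity problems under the modulus spectral radius condition

Claude

*Autonomous unpublished manuscript*

**Abstract** The two-point modulus-based matrix splitting method for the linear complementarity problem converges when a certain nonnegative matrix has spectral radius below some $\varrho<1$. The resulting estimate needs on the order of $1/(1-\varrho)$ steps to halve the error. We determine what is possible when the diagonal parameter matrix may change freely. Given a weight vector certifying $\varrho$ and a bound on the initial error, $O(\log\log\frac1{1-\varrho})$ exact solves with diagonal shifts of the system matrix halve that bound in the weighted maximum norm, in every dimension. This order is optimal in the worst case, even for M-matrices, among deterministic methods that access the matrix only through such solves and products. For $H_+$-matrices, reducing the bound by a factor $\varepsilon$ takes $\Theta(\log\log\frac1{1-\varrho}+\log\frac1\varepsilon)$ solves in the same model.

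**Keywords** Linear complementarity problem, modulus-based method, parameter matrix, optimal convergence, lower bound.

**MSC(2010)** 65F10, 90C33, 68Q25.

## 1. Introduction

Given $A\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(A,q)$ asks for a vector $z$ with

$$z\ge0,\qquad r=Az+q\ge0,\qquad z^{\mathrm T}r=0. \tag{1.1}$$

Discretized obstacle problems, American option prices and sign-constrained quadratic programs all take this form [6, 17].

Modulus-based methods replace (1.1) by an equation in $x$ and $|x|$ that contains a positive diagonal parameter matrix $\Omega$. They go back to van Bokhoven [3]. Dong and Jiang [7] introduced a scalar parameter, Hadjidimos and Tzoumas [9] studied nonstationary extrapolation, Bai [1] added a splitting $A=M-N$, and Wu and Li [20] proposed the two-sweep, or two-point, method. Building on [20], Fang, Gu and Qiao [8] showed that this method converges for a P-matrix whenever

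$$\rho\big(|(\Omega+M)^{-1}N|+|(\Omega+M)^{-1}(\Omega-A)|\big)<1. \tag{1.2}$$

They also derived quasi-optimal parameters, which minimize upper bounds of this kind. The question behind such choices remains: how fast can one converge under (1.2) with the best possible parameter matrices?

Other methods also solve systems in which $A$ is modified by a diagonal matrix, but their known bounds grow with $n$. Pivoting takes at most $n$ steps for M-matrices [4] and $H_+$-matrices [14], and the step counts of active set methods do grow under mesh refinement [15, 17]. Radons and Rump [16] bound the generalized Newton method by $n+1$ steps under stronger assumptions on the modulus equation. Standard interior point bounds contain a factor $\sqrt n$ (see [12] for recent work), which Vladu [19] reduced to $n^{1/3}$ for symmetric M-matrices. For graph Laplacians, Chen, Peng and Wang [5] obtain nearly linear time by working on the graph itself.

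In this paper we allow any adaptive choice of diagonal matrices and count exact linear solves. Suppose that the spectral radius in (1.2) is below $\varrho\in[\frac12,1)$, and put

$$\kappa=\frac1{1-\varrho},\qquad L=\log_2\log_2(2\kappa).$$

We assume that a weight vector certifying $\varrho$ and a bound $\delta$ on the initial error are given. Our results are as follows.

- Reducing the error bound from $\delta$ to $\delta/2$ takes $\Theta(L)$ solves in the worst case. The estimate obtained from (1.2) needs order $\kappa$.
- The bound $\varepsilon\delta$ can be reached with $O(L\log\frac1\varepsilon)$ solves.
- For $H_+$-matrices, with $\varrho$ bounding the absolute Jacobi matrix, the exact order is $L+\log\frac1\varepsilon$.

All constants are absolute. The lower bounds concern deterministic methods that see $A$ only through these solves and products, with no restriction on $n$. To our knowledge, neither the upper nor the lower doubly logarithmic bound was known. The methods that attain the upper bounds use the same kind of linear system as the modulus method, but they are not instances of the two-point iteration.

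Several ingredients are classical. We use a discrete form of Kato's inequality [10], and we follow approximately a parametric path of the kind studied in [14]. Our residual-dependent shifts are related to Levenberg–Marquardt regularization and to Lawson's reweighting [11]. The lower bounds combine a resisting oracle [13] with the theorem of Birch and Tverberg [2, 18].

Section 2 fixes the setting, and Section 3 proves the bounds. Section 4 gives two examples, and Section 5 states what remains open.

## 2. Preliminary

Inequalities, absolute values and $y^+=\max(y,0)$ are taken componentwise. We write $\mathbf 1$ for the vector of ones, $\|\cdot\|$ for the maximum norm, and $\|y\|_d=\max_i|y_i|/d_i$ for $d>0$. The vector $[y]_c$ is obtained by clipping each component of $y$ to $[-c,c]$. M-matrices are nonsingular. For P-matrices, $H_+$-matrices and the comparison matrix $\langle A\rangle$, see [6, 8].

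With $z=x^+$ and $r=\Omega(-x)^+$, problem (1.1) becomes $(\Omega+A)x=(\Omega-A)|x|-2q$. The two-point method for this equation is the following.

**Method 2.1** ([8, 20]).
$$(\Omega+M)x^{(k+1)}=Nx^{(k)}+(\Omega-A)|x^{(k-1)}|-2q.$$

When $\Omega+A$ is nonsingular, the equation reads

$$x=C|x|+b,\qquad C=(\Omega+A)^{-1}(\Omega-A),\qquad b=-2(\Omega+A)^{-1}q. \tag{2.1}$$

For $d>0$ and $0<\varrho<1$, we consider two conditions:

- **(P)** $\Omega+A$ is nonsingular and $|C|d\le\varrho d$.
- **(H)** $D=\operatorname{diag}(A)$ has positive diagonal and $|I-D^{-1}A|\,d\le\varrho d$.

Condition (H) holds for some $d,\varrho$ exactly when $A$ is an $H_+$-matrix. Under (P), the right side of (2.1) is a contraction. Hence the solutions $x^*$ and $(z^*,r^*)$ exist and are unique, and $\|x^+-z^*\|_d\le\|x-x^*\|_d$ for every $x$.

**Lemma 2.1.** *If the spectral radius in (1.2) is below $\varrho<1$, then (P) holds for some $d>0$. Conversely, (P) implies (1.2) with $M=A$. Condition (H) implies (P) with $\Omega=D$ and the same $d,\varrho$.*

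**Proof.** Put $G=(\Omega+M)^{-1}N$ and $H=(\Omega+M)^{-1}(\Omega-A)$. The positive vector $d=(\varrho I-|G|-|H|)^{-1}\mathbf 1$ satisfies $(|G|+|H|)d\le\varrho d$. For any such $d$, the matrix $I-G=(\Omega+M)^{-1}(\Omega+A)$ is nonsingular, $C=(I-G)^{-1}H$, and

$$|C|d\le(I-|G|)^{-1}(\varrho d-|G|d)\le(I-|G|)^{-1}\varrho(I-|G|)d=\varrho d.$$

For $M=A$ we have $G=O$ and $H=C$. For $M=\Omega=D$ we have $|G|+|H|=|I-D^{-1}A|$. □

**Definition 2.1.** A *shifted solve* takes a vector $v$ and nonnegative diagonal matrices $P,Q$ with $P+Q$ nonsingular. It returns $y$ and $Ay$, where

$$(PA+Q)y=v.$$

This covers products with $A$, solves with principal submatrices of $A$, and solves with $A+\Lambda$ for any nonnegative diagonal $\Lambda$. A step of Method 2.1 with $M=A$ or with diagonal $M$ is of this type. So is the linear system of an active set, generalized Newton or interior point step.

For diagonal $\Theta$ with $|\Theta|\le I$, we have

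$$(I-\Theta C)(I+\Omega^{-1}A)=(I+\Theta)\Omega^{-1}A+(I-\Theta). \tag{2.2}$$

Up to row scaling, every $PA+Q$ has the form on the right. Under (P), all shifted systems are therefore nonsingular.

**Definition 2.2.** Consider deterministic methods that are given $q,\Omega,d,\varrho$, a vector $x^{(0)}$ and a number $\delta>0$, and that access $A$ only by shifted solves. Let $\nu_P(\varrho,\varepsilon)$ be the least number of solves with which such a method guarantees $\|x-x^*\|_d\le\varepsilon\delta$, for every $n$ and every problem satisfying (P) and $\|x^{(0)}-x^*\|_d\le\delta$. Define $\nu_H(\varrho,\varepsilon)$ in the same way, with (H), $D$ and $z$ in place of (P), $\Omega$ and $x$.

A diagonal similarity reduces both cases to $d=\mathbf 1$, which we assume in all proofs. We call $A$ *normalized* if

$$A=I-B,\qquad\|B\|\le\varrho,$$

and then put $K=I-|B|$. The diagonal of $B$ need not vanish. Under (H), row scaling makes $A$ normalized without changing $z^*$. If $A$ is normalized and $\Lambda\ge O$ is diagonal, then $(I+\Lambda)^{-1}(A+\Lambda)$ is also normalized. A shifted solve with any of these matrices amounts to one shifted solve with the original matrix.

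**Lemma 2.2.** *Let $A$ be normalized.*

*(i) If $|y_i|=\|y\|>0$, then $y_i(Ay)_i>0$. If $w_i=\max_jw_j>0$, then $(Kw)_i>0$.*

*(ii) If $\sigma=\pm1$ and $\sigma s_i=|s_i|$, then $(K|s|)_i\le\sigma(As)_i$. In particular, $|(As)_i|\le-(K|s|)_i$ when $s_i=0$.*

*(iii) Let $c>0$ and $s=y-[y]_c$. If $s_i\ne0$ has sign $\sigma$, then*
$$0\le\sigma(A[y]_c)_i\le\sigma(Ay)_i-(K|s|)_i.$$

*(iv) If $\Lambda=\operatorname{diag}(|f|)/\beta$ with $\beta>0$, then $\|(A+\Lambda)^{-1}f\|\le\beta$.*

**Proof.** Part (i) follows from $|(By)_i|\le\varrho|y_i|$ and $(|B|w)_i\le\varrho w_i$. Part (ii) follows from $\sigma(Bs)_i\le(|B||s|)_i$. For (iii), apply (i) to $[y]_c$ and (ii) to $s$.

For (iv), let $y=(A+\Lambda)^{-1}f\ne0$ attain its norm at $i$. Then (i) gives $0<\operatorname{sgn}(y_i)(Ay)_i\le|f_i|(1-|y_i|/\beta)$, so $|y_i|<\beta$. □

**Lemma 2.3** ([2, 18]). *Any $3p$ points of $R^2$, not necessarily distinct, can be partitioned into $p$ groups whose convex hulls have a common point.*

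## 3. Main results

We begin with an auxiliary method for normalized $A$. It is fast when the unconstrained solution $-A^{-1}q$ is not very negative.

**Method 3.1.** Given $\Delta>0$ with $-A^{-1}q\ge-\Delta\mathbf 1$, start from $z=-A^{-1}q$ and $h=\Delta/21$. With $r=Az+q$, one step consists of the following operations.

1. Put $S=\{i:z_i\le-15h\}$ and solve
$$p_i=2h\quad(i\in S),\qquad (Ap)_i+\frac{r_i}{3h}p_i=0\quad(i\notin S).$$
2. Put $F=\{i\notin S:p_i\ge h\}$ and solve
$$u_i=h\quad(i\in S),\qquad(Au)_i=-(r+Ap)_i\quad(i\in F),\qquad(Au)_i=0\quad(i\notin S\cup F).$$
3. Replace $z$ by $z+p+u$ and $h$ by $6h/7$.

**Lemma 3.1.** *After $\ell$ steps, Method 3.1 has used $2\ell+1$ shifted solves, and $\|z-z^*\|\le(6/7)^\ell\Delta$.*

**Proof.** We show that the properties

$$r\ge0,\qquad z\ge-21h\mathbf 1,\qquad r_i>0\ \Rightarrow\ z_i\le-14h \tag{3.1}$$

are preserved. They hold initially, since $r=0$.

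Off $S$ we have $p_i(Ap)_i\le0$, so Lemma 2.2(i) gives $\|p\|\le2h$. We claim that $\|u\|\le h$. Put $v=2p-u$. Then $v_i=3h$ on $S$, and

$$\begin{aligned}
&(Au)_i=-r_i\Big(1-\frac{p_i}{3h}\Big)\le0,&&(Av)_i=r_i\Big(1-\frac{p_i}h\Big)\le0&&(i\in F),\\
&(Au)_i=0,&&(Av)_i=-\frac{2r_ip_i}{3h}&&(i\notin S\cup F).
\end{aligned}$$

Suppose that $\mu=\max\{\|u\|-h,\ \|v\|-3h\}>0$.

If $|v_i|=3h+\mu$ for some $i$, then $i\notin S$. Moreover, $p_i=(v_i+u_i)/2$ has the sign of $v_i$, and $|p_i|\ge h$. For either sign the displayed formulas give $v_i(Av)_i\le0$, contradicting Lemma 2.2(i).

Hence $\|v\|<3h+\mu$, and $|u_i|=h+\mu$ for some $i\notin S$. Now $u_i(Au)_i>0$ forces $i\in F$ and $u_i<0$. This gives $v_i\ge3h+\mu$, again a contradiction. The claim follows.

Both $p$ and $u$ thus attain their norms at every $i\in S$, so $(Ap)_i,(Au)_i\ge0$ there. The new residual $r+Ap+Au$ is nonnegative on $S$, zero on $F$, and equal to $r_i(1-p_i/(3h))\ge0$ elsewhere.

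The new $z_i$ lies in $[-18h,-12h]$ on $S$ and exceeds $-18h$ off $S$. If the new residual is positive at some $i\notin S$, then $r_i>0$ and $p_i<h$, so the new $z_i$ is at most $-12h$. This is (3.1) with $6h/7$ in place of $h$.

Finally, let $e=z-z^*\ne0$ attain its norm at $i$. Then $e_i(r_i-r_i^*)>0$. If $e_i>0$, then $z_i>0$ and $r_i=0$, which is impossible. Hence $e_i<0$ and $r_i^*>0$. It follows that $z_i^*=0$ and $\|e\|=-z_i\le21h$. □

A good initial vector does not make $\Delta$ small. Even when $q$ and $z^*$ have size one, $\Delta$ can have size $\kappa$, and Lemma 3.1 then needs order $\log\kappa$ solves. The next method finds, in $O(L)$ solves, a diagonal shift that makes the unconstrained solution moderate while hardly moving $z^*$.

**Method 3.2.** Let $A$ be normalized, $\|z^{(0)}-z^*\|\le1$ and $0<\varepsilon\le1$. Write $r^{(j)}=Az^{(j)}+q$ and

$$J=\lceil\log_{3/2}\log_2(2\kappa)\rceil,\qquad c_j=4^j,\qquad m_j=(2\kappa)^{\frac13(2/3)^j}.$$

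1. For $j=0,\dots,J-1$, compute
$$\Lambda_j=\frac{\operatorname{diag}(|r^{(j)}|)}{c_jm_j},\qquad z^{(j+1)}=z^{(j)}-\big[(A+\Lambda_j)^{-1}r^{(j)}\big]_{2c_j}.$$
2. Put $\Lambda=\varepsilon\operatorname{diag}(|r^{(J)}|)/(8c_J^2)$. After normalizing its rows, apply $\ell$ steps of Method 3.1 to LCP$(A+\Lambda,\ q-\Lambda z^{(J)})$, with
$$\Delta=9c_J^2/\varepsilon,\qquad\ell=\lceil\log_{7/6}(18c_J^2/\varepsilon^2)\rceil.$$

The first stage need not reduce the error. Its progress is measured by

$$\Phi(f)=\min\big\{\beta\ge0:\ |f|\le KV+\beta r^*\ \text{ for some }V\text{ with }\|V\|\le\beta\big\}.$$

This quantity depends on the unknown $r^*$ and is used only in the proofs. It is finite because $K\mathbf 1\ge\mathbf 1/\kappa$, and the minimum is attained by compactness.

**Lemma 3.2.** *Let $A$ be normalized, $c,m\ge1$, $\|z-z^*\|\le c$ and $r=Az+q$. Put*

$$\Lambda=\frac{\operatorname{diag}(|r|)}{cm},\qquad y=-(A+\Lambda)^{-1}r,\qquad\tilde z=z+[y]_{2c}.$$

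*Then $\|\tilde z-z^*\|\le3c$, and $\tilde r=A\tilde z+q$ satisfies*

$$\Phi(\tilde r)\le\frac2m\Phi(r)+cm^2+cm. \tag{3.2}$$

**Proof.** The first assertion is immediate. Put

$$E=\{i:|y_i|>2c\},\qquad s=y-[y]_{2c},\qquad g=z+y-z^*,\qquad t=g-[g]_c.$$

Lemma 2.2(iv) gives $\|y\|\le cm$. Since $\|g-y\|\le c$, we obtain $\|s\|,\|t\|\le cm$. Let $\chi_E$ denote multiplication by the indicator of $E$.

(I) We first bound $r$ on $E$. We have $Ag=-\Lambda y-r^*$. If $t_i\ne0$, then $|g_i|>c$, so $y_i$ has the sign of $t_i$. Lemma 2.2(iii) gives

$$(K|t|)_i\le-\Lambda_{ii}|y_i|+r_i^*.$$

If $t_i=0$, then $(K|t|)_i\le0$. On $E$ we have $t_i\neq0$ and $\Lambda_{ii}|y_i|\ge2|r_i|/m$. Therefore

$$2\chi_E|r|\le-mK|t|+mr^*. \tag{3.3}$$

(II) We next bound $\tilde r=r+A[y]_{2c}=-\Lambda y-As$. For $i\notin E$ we have $s_i=0$, and Lemma 2.2(ii) gives

$$|\tilde r_i|\le\frac2m|r_i|-(K|s|)_i.$$

For $i\in E$ and $\sigma=\operatorname{sgn}y_i$, we have $\sigma(Ay)_i=-\sigma r_i-\Lambda_{ii}|y_i|\le|r_i|$. Lemma 2.2(iii) then gives

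$$|\tilde r_i|\le|r_i|+\sigma(A[y]_{2c})_i\le2|r_i|-(K|s|)_i.$$

Combining these two estimates with (3.3), we find

$$|\tilde r|\le\frac2m|r|+K\big(-m|t|-|s|\big)+mr^*.$$

Both $\|m|t|+|s|\|$ and $m$ are at most $cm^2+cm$. Substituting the inequality that defines $\Phi(r)$ proves (3.2). □

**Theorem 3.1.** *Let $A$ satisfy (H), or let $A$ be normalized and $d=\mathbf 1$. Suppose that $z^{(0)}$ and $\delta>0$ with $\|z^{(0)}-z^*\|_d\le\delta$ are given. For $0<\varepsilon\le1$, a vector $z$ with $\|z-z^*\|_d\le\varepsilon\delta$ can be computed with at most*

$$38J+18\log_2(1/\varepsilon)+42$$

*shifted solves.*

**Proof.** After scaling, $A$ is normalized and $\delta=1$. We apply Method 3.2.

(I) We show by induction that

$$\|z^{(j)}-z^*\|\le c_j,\qquad\Phi(r^{(j)})\le c_jm_j^3.$$

For $j=0$ this follows from $|r^{(0)}|\le r^*+2\cdot\mathbf 1\le K(2\kappa\mathbf 1)+2\kappa r^*$. If it holds for $j$, then Lemma 3.2 gives the first bound for $j+1$, and

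$$\Phi(r^{(j+1)})\le4c_jm_j^2=c_{j+1}m_{j+1}^3.$$

The choice of $J$ ensures $m_J^3\le2$. With $c=c_J$, we thus have $\|z^{(J)}-z^*\|\le c$ and $\Phi(r^{(J)})\le2c$. In particular, there is a vector $V$ with

$$c\Lambda\mathbf 1=\frac{\varepsilon}{8c}|r^{(J)}|\le KV+\frac\varepsilon4r^*,\qquad\|V\|\le\frac\varepsilon4. \tag{3.4}$$

(II) Let $(z',r')$ solve the shifted problem of the second stage, and put $e=z'-z^*$. Then

$$Ae=r'-r^*-\Lambda e-\Lambda(z^*-z^{(J)}).$$

If $e_i>0$, then $r_i'=0$. If $e_i<0$, then $r_i^*=0$. In both cases $\operatorname{sgn}(e_i)(r_i'-r_i^*)\le-r_i^*$. Lemma 2.2(ii) and (3.4) give

$$(K|e|)_i\le-r_i^*+c\Lambda_{ii}\le(KV)_i\qquad\text{whenever }e_i\ne0.$$

Put $w=|e|-V$. If its largest component $w_i$ exceeded $\varepsilon/4$, we would have $e_i\ne0$ and $(Kw)_i\le0$, contrary to Lemma 2.2(i). Hence $\|e\|\le\varepsilon/2$.

(III) The unconstrained solution of the shifted problem is $z^{(J)}-(A+\Lambda)^{-1}r^{(J)}$. By Lemma 2.2(iv), its components are at least $-c-8c^2/\varepsilon\ge-\Delta$. Lemma 3.1 shows that the output lies within $\varepsilon/2$ of $z'$, and hence within $\varepsilon$ of $z^*$.

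Including residual evaluations, the method uses $2J+2\ell+2$ solves. Since $(7/6)^9>4$, we have $\ell\le18J+9\log_2(1/\varepsilon)+20$, which gives the stated count. □

We now turn to the whole class defined by (1.2). Here $A$ need not be an H-matrix, but each halving of the error reduces to two normalized problems with good initial vectors.

**Theorem 3.2.** *Let (P) hold, and suppose that $x^{(0)}$ and $\delta>0$ with $\|x^{(0)}-x^*\|_d\le\delta$ are given. For $0<\varepsilon<1$, a vector $x$ with $\|x-x^*\|_d\le\varepsilon\delta$ can be computed with at most*

$$(76J+197)\lceil\log_2(1/\varepsilon)\rceil$$

*shifted solves.*

**Proof.** One solve gives $b$. Suppose that the current vector satisfies $\|x-x^*\|\le\delta$. Choose a diagonal matrix $\Sigma$ with diagonal entries $\pm1$ such that $\Sigma x\ge0$. Let $u$ be the unique solution of

$$u=\max\{\Sigma(Cu+b),\ \tfrac\delta2\mathbf 1\}. \tag{3.5}$$

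The vector $\psi=(-\Sigma x^*)^+$ satisfies $0\le\psi\le\delta\mathbf 1$, and

$$|x^*|=\max\{\Sigma(C|x^*|+b),\ \psi\}.$$

Subtracting gives $\|u-|x^*|\|\le\max\{\varrho\|u-|x^*|\|,\ \delta/2\}$. Thus $\|u-|x^*|\|\le\delta/2$, and $\|u-|x|\|\le3\delta/2$.

Equation (3.5) says that $u-\frac\delta2\mathbf 1$ solves LCP$(\widehat A,\widehat q)$ with

$$\widehat A=I-\Sigma C,\qquad\widehat q=\tfrac\delta2\widehat A\mathbf 1-\Sigma b.$$

The matrix $\widehat A$ is normalized. Apply Theorem 3.1 with initial vector $|x|-\frac\delta2\mathbf 1$, error bound $3\delta/2$ and relative accuracy $1/8$. This yields $\tilde u$ with $\|\tilde u-u\|\le3\delta/16$. Then $\tilde x=C\tilde u+b$ satisfies

$$\|\tilde x-x^*\|\le\tfrac{11}{16}\delta.$$

After row scaling, a shifted solve with $\widehat A$ has the form $(I-\Theta C)y=v$ with $|\Theta|\le I$. By (2.2), one shifted solve with $A$ gives $w$ and $Aw$ such that

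$$y=w+\Omega^{-1}Aw,\qquad Cy=w-\Omega^{-1}Aw.$$

The passage from $x$ to $\tilde x$ therefore costs at most $38J+98$ solves with $A$, including the products needed for $\widehat q$ and $\tilde x$. Two passages halve the error bound, since $(11/16)^2<1/2$. □

We next prove that the doubly logarithmic cost cannot be avoided. We use

$$A=I-\varrho\Pi,\qquad q=-a,$$

where $\Pi\ge O$ has zero diagonal and row sums at most one. These M-matrices satisfy (H) and (P) with $d=\mathbf 1$ and $\Omega=I$, and

$$z^*=(\varrho\Pi z^*+a)^+,\qquad x^*=\varrho\Pi z^*+a.$$

A shifted solve, which we now call a *query*, specifies numbers $\theta_i\in[0,1]$ and $v_i$. Its answer is equivalent to the pair $(y,\Pi y)$, where $y_i=\varrho\theta_i(\Pi y)_i+v_i$.

Each index $i$ thus converts an input $t$, prescribed by row $i$ of $\Pi$, into a value. Its *true map* is $t\mapsto(\varrho t+a_i)^+$, and its *query map* is $t\mapsto\varrho\theta_it+v_i$.

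We assemble indices into *wires*, which have one input and one output.

- A single index is a wire. So is the empty wire $\mathrm{id}$, whose output is its input.
- If $X,Y$ have disjoint index sets, their composition $XY$ feeds the output of $Y$ into $X$.
- Their average $\alpha X+(1-\alpha)Y$, with $0\le\alpha\le1$, gives both wires the same input and averages the outputs.

The output of a wire, and the input of each of its indices, are convex combinations of the wire's input and the values of its indices. We call a wire *proper* if its output gives weight zero to its input.

Every wire has a true map and, for each query, an affine query map. The slope of the latter lies in $[0,1]$, and in $[0,\varrho]$ for a proper wire. For nonnegative inputs, all true values are nonnegative and nondecreasing in the input. Applying Lemma 2.3 to slopes and intercepts gives the following fact.

> **(E)** For any query, $3p$ disjoint wires can be averaged into $p$ disjoint wires with identical query maps.

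**Theorem 3.3.** *Let $k\ge1$ be an integer with $L\ge2k+4$. Then $\nu_H(\varrho,\frac12)>k$ and $\nu_P(\varrho,\frac12)>k$, even if $A$ is restricted to M-matrices.*

**Proof.** Put $T=32(k+1)$, and define

$$\mu_k=T,\qquad\mu_j=16\mu_{j+1}^2,\qquad\eta_j=T/\mu_j^2,\qquad I_j=[4j+1,\ T-4j-1].$$

Then $16\mu_j\eta_j=\eta_{j+1}\le1/64$ and $16\mu_0=(16T)^{2^k}$. We have $16T\le2^{k+9}$ and

$$\log_2\kappa\ge4^{k+2}-1\ge(k+9)2^{k+1}.$$

Hence $\kappa\ge\mu_0^2$, that is, $(1-\varrho)T\le\eta_0$.

We say that a wire with true map $f$ has *drift* $\beta$ and *error* $\eta$ if $|f(t)-t-\beta|\le\eta$ for the inputs under consideration. After $j$ queries, the indices will be partitioned into $2n_j$ proper wires *of level $j$* with these properties:

(a) On $I_j$, half of them have drift $1$ and half have drift $-1$, with error $\eta_j$.

(b) For inputs in $[0,\max I_j]$, all true values of their indices lie in $[0,T]$.

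We fix $n_k=1$ and $n_j=24\mu_j(\mu_j+4)n_{j+1}$ in advance. At level zero we take $n_0$ single indices with $a_i=1$ and $n_0$ with $a_i=-1$. They satisfy (a) and (b), and this choice fixes $q$.

I) *Two wires that the next query cannot distinguish.* Suppose that query $j+1$ has been posed, and write $\mu=\mu_j$, $\eta=\eta_j$. Apply (E) separately to the wires of each drift. Averaging preserves (a) and (b). Below, each occurrence of $X$ or $Y$ denotes a fresh averaged wire of drift $1$ or $-1$, respectively.

Let $g$ be the common query map of the wires $Y$, and let $\theta$ be its slope. Its $p$th iterate satisfies

$$g^p(t)-t=(1+\theta+\dots+\theta^{p-1})(g(t)-t).$$

Therefore the wire

$$Y_p=(1-\lambda_p)\,\mathrm{id}+\lambda_pY^p,\qquad\lambda_p=(1+\theta+\dots+\theta^{p-1})^{-1},$$

also has query map $g$. We now compute drifts. The ranges of the inputs are checked in II).

If $\theta\le1-1/\mu$, then $Y_2$ has error $2\eta$ and drift

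$$-\frac2{1+\theta}\le-1-\frac1{2\mu}.$$

A suitable average $Y'$ of $Y$ and $Y_2$ has drift $-1-\frac1{2\mu}$ and error $2\eta$.

If $\theta>1-1/\mu$, then Bernoulli's inequality gives $\lambda_\mu\le2/\mu$. For $t\in I_j$, every true map of a wire $Y$ sends $[0,t]$ into itself, by (a) and monotonicity. Hence $Y_\mu$ has drift $0$ and error $2T/\mu$. The wire

$$Y'=\Big(1-\frac1{2\mu}\Big)Y+\frac1{2\mu}Y_\mu$$

then has drift $-1+\frac1{2\mu}$ and error $\eta+T/\mu^2=2\eta$.

In both cases, $Y$ and $Y'$ have the same query map, and their drifts differ by $1/(2\mu)$.

II) *The next level.* The proper wire $Z=\alpha X^2+(1-\alpha)Y$ has drift $3\alpha-1$ and error $2\eta$. Choose $\alpha\in[0,1]$ so that $ZY$ and $ZY'$ have opposite drifts. These drifts are $\pm1/(4\mu)$, with error $4\eta$. Consequently the proper wires

$$(ZY)^{4\mu}\qquad\text{and}\qquad(ZY')^{4\mu} \tag{3.6}$$

have opposite drifts $\pm1$ and error $16\mu\eta=\eta_{j+1}$.

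To justify these estimates, take an input $t\in I_{j+1}$ and proceed along the composition. The input $t'$ of each factor satisfies $|t'-t|\le1+\eta_{j+1}<2$. Within that factor, the wires in the long chain $Y^\mu$ of the second case receive inputs in $[0,t']$. All other wires $X,Y$ receive inputs within distance $2$ of $t'$, and hence in $I_j$. This proves (a) and (b) for $t\in I_{j+1}$, and monotonicity extends (b) to smaller inputs.

Each wire in (3.6) uses at most $4\mu(\mu+4)$ averaged wires, so we can build $n_{j+1}$ of each kind. Unused wires are averaged into one of them with weight zero.

III) *The answer.* All wires of level $j+1$ have the same map for query $j+1$, and its slope is at most $\varrho$. Let $\xi_{j+1}$ be its fixed point. We answer the query with the values and inputs obtained by feeding $\xi_{j+1}$ into every wire of this level.

IV) *Two consistent problems.* After $k$ queries, two wires $X,Y$ of drifts $1,-1$ remain. For each $t\in\{T/8,\,7T/8\}\subset I_k$, property (a) lets us choose $\alpha$ so that the true map of $\alpha X+(1-\alpha)Y$ fixes $t$.

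Connect the output of this wire to its input. This defines a stochastic matrix $\Pi$. Its diagonal vanishes, because in (3.6) only the first factor reads the input and only the last contributes to the output.

The closed network is built by compositions and averages from $\mathrm{id}$ and the wires of level $j$. In query $j$, all of these fix $\xi_j$. Our $j$th answer therefore solves the $j$th linear system for both matrices, and the method returns the same vector for both.

The true values generated by the input $t$ form $z^*$, so $0\le z^*\le T\mathbf 1$ by (b). Both problems are thus admissible for the initial data

$$z^{(0)}=\tfrac T2\mathbf 1,\qquad x^{(0)}=a+\tfrac T2\mathbf 1,\qquad\delta=\tfrac T2.$$

Some index $i$, the same in both problems, receives the input $t$ directly. There $z_i^*=x_i^*=\varrho t+a_i$, and the two values differ by $3\varrho T/4$. For one of the problems, the error is therefore at least $3\varrho\delta/4>\delta/2$. □

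The same device gives the dependence on the accuracy.

**Lemma 3.3.** *For $\varrho\ge\frac12$, both $\nu_H(\varrho,\varepsilon)$ and $\nu_P(\varrho,\varepsilon)$ are at least $\frac13\log_2(1/\varepsilon)-1$, even for M-matrices.*

**Proof.** It suffices to take $\varrho=\frac12$. Consider a method with $k$ queries. Layer $0$ consists of two indices with zero rows in $\Pi$ and with $a_i=0,1$. Denote their values by $o_0^-,o_0^+$. For $1\le j\le k+1$, layer $j$ consists of $3^{k+1}$ indices with $a_i=-8^{1-j}/4$.

At query $j$, apply (E) within each of the layers $j,\dots,k+1$. The wires of any one of these layers then have identical maps for all queries so far. Feed three wires of layer $j$ with

$$o_{j-1}^-,\qquad o_{j-1}^+,\qquad\tfrac12(o_{j-1}^-+o_{j-1}^+),$$

and feed its other wires with $o_{j-1}^-$. Let $o_j^+$ be the mean of the first two outputs, and let $o_j^-$ be the third output.

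Since query maps are affine, $o_j^-$ and $o_j^+$ agree in the first $j$ queries. By induction, their true values are $0$ and $8^{-j}$.

To answer query $j$, evaluate the layers already connected. Feed the common value of $o_j^\pm$ into all wires of layer $j+1$, feed their common output into layer $j+2$, and so on. All later connections are averages of quantities that agree in this query, so the answer remains valid.

After $k$ queries, layer $k+1$ may be fed with either $o_k^-$ or $o_k^+$. The corresponding components of $x^*$ are $\mp8^{-k}/4$, and those of $z^*$ are $0$ and $8^{-k}/4$. In both problems, $\|x^*\|,\|z^*\|\le1$. With zero initial vectors and $\delta=1$, the worst error is at least $8^{-k-1}$. □

**Theorem 3.4.** *For $\frac12\le\varrho<1$ and $0<\varepsilon\le\frac12$, the quantities of Definition 2.2 satisfy*

$$\frac1{12}\Big(L+\log_2\frac1\varepsilon\Big)\le\nu_H(\varrho,\varepsilon)\le100\Big(L+\log_2\frac1\varepsilon\Big),$$

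$$\frac1{12}\Big(L+\log_2\frac1\varepsilon\Big)\le\nu_P(\varrho,\varepsilon)\le850\,L\log_2\frac1\varepsilon.$$

*In particular, $\nu_P(\varrho,\frac12)=\Theta(L)$.*

**Proof.** The upper bounds follow from Theorems 3.1 and 3.2, since $J\le2L+1$, $L\ge1$ and $\log_2(1/\varepsilon)\ge1$.

Let $\nu$ denote either quantity. First, $\nu\ge1$. Indeed, take $q=(-4,0)^{\mathrm T}$, and let $A$ be unit lower triangular with $A_{21}\in\{0,-\frac12\}$. The solutions $z^*=x^*$ are $(4,0)^{\mathrm T}$ and $(4,2)^{\mathrm T}$. Both lie within $1$ of $(4,1)^{\mathrm T}$, but no vector lies within $\frac12$ of both.

Theorem 3.3 now gives $L\le2\nu+4\le6\nu$. Lemma 3.3 gives $\log_2(1/\varepsilon)\le3\nu+3\le6\nu$. Adding these inequalities proves the lower bounds. □

**Corollary 3.1.** *In the setting of Definition 2.2, let $\vartheta(\varrho)$ be the infimum of all $\vartheta>0$ for which some method guarantees*

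$$\|x^{(k)}-x^*\|_d\le2\vartheta^k\delta$$

*after $k$ shifted solves, for every $k$ and every admissible problem satisfying (P). Then, as $\varrho\to1$,*

$$1-\vartheta(\varrho)=\Theta\left(1\Big/\log\log\frac1{1-\varrho}\right).$$

**Proof.** Repeated halving by Theorem 3.2 gives the guarantee with $\vartheta=2^{-1/(76J+197)}$. Conversely, any admissible $\vartheta<1$ halves the error bound within $\lceil\ln4/\ln(1/\vartheta)\rceil$ solves. By Theorem 3.4 this number is at least $L/12$, so $1-\vartheta\le\ln(1/\vartheta)=O(1/L)$. □

**Remark 3.1.** (i) For an $H_+$-matrix, $d=\langle A\rangle^{-1}D\mathbf 1$ satisfies (H) for every $\varrho\ge1-1/\|d\|$. Under (P), the number $\delta=\kappa\|x^{(0)}-C|x^{(0)}|-b\|_d$ is always a valid error bound. It may overestimate the error by a factor up to $2\kappa$, and our guarantees are relative to the bound supplied.

(ii) The proof of Theorem 3.2 applies to every absolute value equation $x=C|x|+b$ with $|C|d\le\varrho d$. The linear systems then have the matrices $I-\Theta C$ with $|\Theta|\le I$.

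## 4. Examples

The following examples are direct calculations. No computer experiments are reported.

**Example 4.1.** Take

$$A=\begin{pmatrix}2&3\\-3&2\end{pmatrix},\qquad\Omega=2I,\qquad C=\frac1{25}\begin{pmatrix}-9&-12\\12&-9\end{pmatrix}.$$

Condition (P) holds with $d=\mathbf 1$ and $\varrho=21/25$, but $\det\langle A\rangle=-5$. Thus Theorem 3.2 covers a class strictly larger than the $H_+$-matrices.

**Example 4.2.** The American option example in [8] has $A=\operatorname{tridiag}(-\tau,1+2\tau,-\tau)$. It satisfies (H) with $d=\mathbf 1$ and $\kappa=1+2\tau$.

For the one-point modulus method with $M=A$, the choice $\Omega=D$ gives the contraction bound $(\kappa-1)/(\kappa+1)$ in the maximum norm. The choice $\Omega=\omega I$ with $\omega=\sqrt{2\kappa-1}$ gives $(\omega-1)/(\omega+1)$ in the Euclidean norm. Table 1 lists the numbers of solves that these estimates require for a reduction by $2^{-20}$.

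**Table 1.** Bounds on the number of solves, valid for every $n$

| | $\kappa=10^2$ | $\kappa=10^4$ | $\kappa=10^8$ |
|---|---|---|---|
| $\Omega=D$ (rounded) | $6.9\times10^2$ | $6.9\times10^4$ | $6.9\times10^8$ |
| $\Omega=\omega I$ (rounded) | $98$ | $9.8\times10^2$ | $9.8\times10^4$ |
| Theorem 3.1 | $630$ | $668$ | $744$ |

The gain appears only for ill-conditioned problems. A fixed $\Omega$ also permits one factorization to be reused, whereas Method 3.2 changes the diagonal between solves.

## 5. Concluding remarks

Under the spectral radius condition of the two-point modulus method, with the weights and an initial error bound given, halving that bound takes $\Theta(\log\log\frac1{1-\varrho})$ shifted solves in the worst case. For $H_+$-matrices, we determined the cost of every accuracy up to absolute constants.

For the larger class (P), our bounds match when either $\varrho$ or $\varepsilon$ is fixed. When both vary, we have not decided whether the product $L\log\frac1\varepsilon$ can be replaced by a sum. The upper bounds assume exact solves. The lower bounds do not cover randomized methods, or methods that use $A^{\mathrm T}$ or individual off-diagonal entries, as triangular splittings do.
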